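# Limits of Gaussian-noise mesoscopic models for Up-state lifetimes in strongly coupled spiking networks with short-term depression

Claude

*Autonomous unpublished manuscript*

## Abstract

Mesoscopic models replace a spiking network by a few stochastic differential equations, and one of their main uses is to predict how long metastable states last. Pietras, Schmutz and Schwalger derived a diffusion model and a jump-diffusion model for Poisson neurons with depressing synapses, and suggested applying them to networks that grow at fixed synaptic weight. We determine how far such models can be taken in this direction. We consider one excitatory population with their non-saturating transfer function, a membrane time constant no longer than the synaptic recovery time, and an Up state well above threshold.

At fixed weight, the Up state of $N$ neurons lasts for a time $\exp((c+o(1))N^2)$, with an explicit constant $c$. The jump-diffusion model gives at most $\exp(O(N\ln N))$, and within a time of that order the diffusion model reaches the boundary of its domain. Adding variables does not help. Among all diffusion models with the correct mean release rate and a noise intensity that some distribution of synaptic resources could produce, the largest logarithmic lifetime is $(2/U+o(1))N\ln N$, where $U$ is the release fraction. A three-variable model with purely spike-driven noise does recover the exact Up-state exponent.

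We also find the exact Down-state exponent when the distance from rest to threshold is proportional to $N$ and $U$ is at least the ratio of the two time constants. The network then has a phase in which the Up state outlasts the Down state. The jump-diffusion model has no such phase.

## Author summary

Cortical circuits switch between active Up states and quiet Down states. Population models usually describe these switches by adding Gaussian noise to rate equations. We show that this fails for strongly coupled excitatory networks with depleted synapses and non-saturating firing rates, even when the noise has the right variance. In the spiking network, ending an Up state is about as unlikely as all neurons falling silent together. Gaussian noise opens a much easier route, on which released transmitter flows back into the synapses. Allowing only positive release closes this route and restores the correct growth of the Up-state lifetime.

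## Introduction

The alternation between Up and Down states is a basic example of metastability in neural circuits. It is commonly modeled by recurrent excitation, short-term synaptic depression and noise [1,2]. To relate the duration of these states to circuit parameters, the noise has to be derived from the spiking of a finite number $N$ of neurons.

Pietras, Schmutz and Schwalger [3], building on [4] and on the chemical Langevin equation [5], obtained two such descriptions with three variables each. Their diffusion model has Gaussian noise only. Their jump-diffusion model keeps the population spike train as a Poisson process and uses Gaussian noise for the variability across synapses. In simulations the second model was the more accurate one, and it reproduced Up-Down dynamics very closely. The simulations scaled the synaptic weights as $1/N$, and the authors suggested that the same equations could be used to study network size at fixed weights.

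Gaussian approximations are known to misjudge rare events. For one-dimensional birth-death processes they give wrong exponential rates [6,7] and can reverse the relative stability of two states [8]. Wrong escape times also occur in hybrid neural models [9]. These comparisons concern one given approximation. They do not tell us whether keeping the Poisson spikes, or tracking more synaptic variables, removes the problem.

Rigorous results on the microscopic side mostly address other settings. For networks with reset and static synapses, Löcherbach and Monmarché [10] proved that extinction times are at least exponentially large in $N$. The strong-coupling limit of their bound can be read as a cost of silence, and it is the closest precedent for our first theorem. Metastability with facilitation has been studied through quasi-stationary distributions [11], and stability with depression in the mean-field limit [12]. We know of no earlier exact lifetime exponent for the network of [3].

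Here we compute this exponent when the total coupling $J$ is large, using the transfer function of [3] and assuming that the membrane is at least as fast as synaptic recovery. For an Up state well above threshold, the logarithm of the lifetime is of order $NJ$, uniformly in $N\ge1$. Gaussian noise of realizable intensity allows at most order $N\ln J$, whatever the number of variables. Fixed weights correspond to $J\propto N$. The error is therefore in the order of growth, and for a given small network it is the difference between exponential and polynomial dependence on $J$.

The Results have three parts. We first give the Up-state lifetime of the network. We then bound the lifetime in models with Gaussian noise and construct a model that escapes the bound. Finally, we compare Up and Down states at fixed weights. The Discussion addresses limitations, and all proofs are in the Methods.

## Results

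### Microscopic network and mesoscopic models

All models describe an input potential $h$ and a mean synaptic resource $x$, driven by the cumulative release $R$:

$$
dh=\frac{\mu-h}{\tau}\,dt+J\,dR,\qquad dx=\frac{1-x}{\tau_D}\,dt-dR. \tag{1}
$$

The firing rate is that of [3],

$$f=f(h)=ra\ln\big(1+e^{(h-h_0)/a}\big).$$

In the **network**, the spike count $n_i$ of neuron $i$ has intensity $f(h(t^-))$, the resources $x_i\in[0,1]$ have mean $x$, and

$$
dx_i=\frac{1-x_i}{\tau_D}dt-Ux_i(t^-)\,dn_i,\qquad dR=\frac UN\sum_{i=1}^Nx_i(t^-)\,dn_i. \tag{2}
$$

The **diffusion model** of [3] is, with a Wiener process $W$,

$$
dR=Uxf\,dt+U\sqrt{\frac{Qf}{N}}\,dW,\qquad \dot Q=2\frac{x-Q}{\tau_D}-U(2-U)Qf. \tag{3}
$$

The **jump-diffusion model** of [3] uses a counting process $n$ of intensity $Nf(h(t^-))$:

$$
dR=\frac UNx(t^-)\,dn+U\sqrt{\frac{\tilde Qf}{N}}\,dW,\qquad
\dot{\tilde Q}=-\Big[\frac2{\tau_D}+U(2-U)f\Big]\tilde Q+U^2x^2f. \tag{4}
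$$

#### Strong coupling

The following assumptions hold throughout. We fix $0<U<1$, $r,a>0$, $h_0$ and $0<\tau\le\tau_D$, and put $\varepsilon=\tau/\tau_D$. We let $J\to\infty$ with an input $\mu=\mu(J)$ such that

$$
\theta_J:=\frac{h_0-\mu}{J}\longrightarrow\theta\in[0,\varepsilon).
$$

A constant input corresponds to $\theta=0$. Unless stated otherwise, $N\ge1$ is arbitrary, $o(1)$ is uniform in $N$, and inequalities hold for large $J$. Positive constants $c,C$ never depend on $N$ or $J$. *Fixed weights* means $J=wN$ with constant $w>0$.

At high rates, release is limited by recovery [13]. The Up fixed point of the noiseless equations therefore has $h=\mu+\varepsilon J+O(1)$ and $x=O(1/J)$. We call an initial state *Up* if, for a fixed constant $C_0$,

$$
0<x\le \frac{C_0}{J},\qquad \varepsilon\le\frac{h-\mu}{J}+x\le1,\qquad 0<Q,\tilde Q\le\frac{C_0}{J^2}.
$$

For large $C_0$ this includes the Up fixed point. Starting from any such state, the lifetime is

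$$T_\uparrow=\inf\{t:h(t)\le b\}.$$

Here $b=b(J)$ is any level with $\mu+b_0\le b\le h_0$, where $b_0>0$ is fixed.

### Lifetime of the Up state in the network

**Theorem 1.** *In the network (2),*

$$
\ln\mathbb E\,T_\uparrow=(S_\uparrow+o(1))\,NJ,\qquad S_\uparrow=r\tau\Big(\varepsilon-\theta-\theta\ln\frac{\varepsilon}{\theta}\Big), \tag{5}
$$

*with $S_\uparrow=r\tau\varepsilon$ for $\theta=0$. Moreover, $\ln T_\uparrow/(NJ)\to S_\uparrow$ in probability.*

To leading order, $NJS_\uparrow$ is the integral of $Nf$ along the free decay of $h$ from $\mu+\varepsilon J$ to threshold. Complete silence therefore attains the exponent. The theorem shows that nothing is gained by slowing the neurons, silencing only some of them, or alternating pauses and bursts. The exponent does not depend on $U$.

### Lifetime of the Up state in mesoscopic models

#### Gaussian noise with any number of variables

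In the network, $R$ has drift $Uxf$ and variance rate $U^2f\,\overline{x^2}/N$, where $\overline{x^2}=N^{-1}\sum_ix_i^2\ge x^2$. Consider any model of the form

$$
dR=Uxf\,dt+U\sqrt{\frac{Vf}{N}}\,dW+dM. \tag{6}
$$

The process $V$ is progressively measurable and may depend on any number of further variables. The optional term $M$ is a purely discontinuous local martingale with nonnegative jumps, which allows for hybrid noise. We assume that the solution exists up to the exit time in question.

**Theorem 2.** *Suppose that $V\ge\kappa x^2$ with $\kappa>0$, and let $\bar f=f(\mu+2J)$. Then*

$$
\mathbb E\,T_\uparrow\le2\tau_D\,(2+4\tau_D\bar f)^{2N/(\kappa U)}\,\ln\frac{J}{b-\mu}. \tag{7}
$$

*For fixed $\kappa$, it follows that*

$$\ln\mathbb E\,T_\uparrow\le\Big(\frac{2}{\kappa U}+o(1)\Big)N\ln J,$$

*and equality holds for $V=\kappa x^2$, $M=0$.*

We call a diffusion model *realizable* if $V$ is always the second moment of some distribution with mean $x$. Every realizable model satisfies the hypothesis with $\kappa=1$. This includes the Langevin equation that keeps all $N$ resources and replaces each spike train by a Gaussian process with the same drift and variance rate. The best logarithmic lifetime in this class is thus $(2/U+o(1))N\ln J$. By (7), a lifetime of the correct order would require $\kappa=O(\ln J/J)$.

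The mechanism is that Gaussian noise lets $R$ decrease, so that $x$ rises while $h$ falls. Each $e$-fold increase of $x$ costs at most about $2N/U$ in log-probability, and about $\ln J$ of them end the Up state. This is the way multiplicative noise produces power-law tails [14].

#### The jump-diffusion model and the diffusion model

Neither model of [3] satisfies $V\ge\kappa x^2$ along all paths, so each needs its own argument.

**Theorem 3.**

*(a) In the jump-diffusion model (4), $\mathbb E\,T_\uparrow\le J^{CN}$.*

*(b) In the diffusion model (3), with probability $1-o(1)$, the variable $Q$ reaches $0$ before time $J^{CN}$ and before $T_\uparrow$.*

Keeping the Poisson spike train therefore does not repair the order of growth. In the diffusion model, $Q=0$ is the boundary of the region where the noise amplitude is real, and the model reaches it while still in the Up state. Similar breakdowns are known for chemical Langevin equations [15].

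#### A three-variable model with one-sided noise

We keep Eq. (1), the counting process $n$ and the equation for $\tilde Q$ in (4), but remove the Gaussian term. Instead, each spike increases $R$ by $Um/N$. With $\hat Q=\min\{\tilde Q,(N-1)x^2/2\}$, the mark $m$ is drawn from the pre-spike state as

$$
m=\begin{cases}x/2&\text{with probability }4\hat Q/(x^2+4\hat Q),\\ x+2\hat Q/x&\text{otherwise.}\end{cases} \tag{8}
$$

Random marks were already used in [4], where they are Gaussian. The marks (8) have mean $x$ and variance $\hat Q$, and they lie in $[x/2,Nx]$, so $x$ stays positive. Wherever $\hat Q=\tilde Q$, the drift and infinitesimal covariance are those of the jump-diffusion model. This is the case near the Up fixed point for $N\ge3$.

**Theorem 4.** *The conclusions of Theorem 1 hold for the one-sided model (8), with the same constant $S_\uparrow$.*

### Competition between Up and Down states at fixed weights

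For $\theta>0$ there is also a Down state near $h=\mu$. We start at rest, with $h=\mu$, $x=x_i=Q=1$ and $\tilde Q=0$. For a fixed $y_u\in(\theta,\varepsilon)$, let

$$T_\downarrow=\inf\{t:h(t)\ge\mu+y_uJ\}.$$

**Theorem 5.** *Let $J=wN$, $N\to\infty$ and $0<\theta<\min\{\varepsilon,U\}$.*

*(a) In the network, $\ln\mathbb E\,T_\downarrow=(S_\downarrow+o(1))\,wN^2$, where $S_\downarrow=\theta^2/(2aU)$.*

*(b) In the jump-diffusion model, $\ln\mathbb E\,T_\downarrow\ge cN^2$.*

*(c) In the diffusion model, however it is continued beyond $Q=0$, $\ln\mathbb E\,T_\downarrow\ge e^{cN}$. The same holds for every model (6) with $M=0$ and $V\le K(1+x^2)$ for a fixed $K$.*

Suppose now that $\varepsilon\le U$. As $\theta$ runs from $0$ to $\varepsilon$, $S_\uparrow$ decreases strictly to $0$ and $S_\downarrow$ increases strictly from $0$. They cross at a unique point $\theta_c$. For the Up-Down parameters of [3] ($\tau=0.05$, $\tau_D=0.6$, $U=0.4$, $r=3.15$, $a=0.2$), this gives $\theta_c\approx0.026$.

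**Corollary.** *Let $J=wN$ and $0<\theta<\varepsilon\le U$. In the network, $\mathbb ET_\uparrow/\mathbb ET_\downarrow$ tends to $\infty$ if $\theta<\theta_c$ and to $0$ if $\theta>\theta_c$. It tends to $0$ for every $\theta$ in the jump-diffusion model, and in every model (6) with $M=0$ and $x^2\le V\le K(1+x^2)$.*

**Table 1. Lifetimes under the assumptions of Theorem 5.**

| Model | $\ln\mathbb ET_\uparrow$ | $\ln\mathbb ET_\downarrow$ |
|---|---|---|
| Network | $\sim wS_\uparrow N^2$ | $\sim wS_\downarrow N^2$ |
| Jump-diffusion model | $O(N\ln N)$ | $\ge cN^2$ |
| Diffusion model | $Q$ reaches $0$ first | $\ge e^{cN}$ |
| Diffusions with $x^2\le V\le K(1+x^2)$ | $\le(2/U+o(1))N\ln N$ | $\ge e^{cN}$ |
| One-sided model | $\sim wS_\uparrow N^2$ | not determined |

## Discussion

A mesoscopic model can be refined by tracking more moments or by changing the law of its noise. For strongly coupled Up states, Theorem 2 shows that more moments cannot give the right lifetime as long as the noise is Gaussian and realizable. Theorem 4 shows that a suitable change of the noise suffices, with no extra variable.

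### Biological limitations

The transfer function does not saturate, so the Up-state firing rate grows with $J$. Our limit describes synapses that receive many spikes per membrane time constant and are almost fully depleted. In the Up-Down simulations of [3], about a quarter of the resources remain available, and our results do not conflict with the agreement found there. They show that this agreement cannot be extrapolated to strong coupling, for any network size. We have not treated inhibition, refractoriness, facilitation or the ring networks used for replay.

### Open theoretical questions

Replacing $Q$ by $\max\{Q,x^2\}$ in the noise amplitude of (3) puts that model under Theorem 2. We have not determined the Up-state lifetime for the replacement $\max\{Q,0\}$, although Theorem 5 shows that its Down-state lifetime has the wrong order. It also remains open whether a natural three-variable model can reproduce both $S_\uparrow$ and $S_\downarrow$.

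## Methods

### Rescaled dynamics and exit-time criteria

Put $y=(h-\mu)/J$, $z=y+x$ and $y_b=(b-\mu)/J\in[b_0/J,\theta_J]$. The rate satisfies

$$
rJ(y-\theta_J)_+\le f\le rJ(y-\theta_J)_++ra, \tag{9}
$$

$$
\tfrac12\,ra\,e^{J(y-\theta_J)/a}\le f\le ra\,e^{J(y-\theta_J)/a}\qquad(y\le\theta_J). \tag{10}
$$

The release cancels in $z$, so in every model

$$
\tau\dot z=\varepsilon(1-x)-y=\varepsilon-z+(1-\varepsilon)x=\varepsilon(1-z)-(1-\varepsilon)y. \tag{11}
$$

All our initial states have $\varepsilon\le z\le1$. Equation (11) has two consequences.

**(P1)** We have $z\ge\varepsilon$ as long as $x\ge0$, and $z\le1$ as long as $y\ge0$. In particular, $x\le1-y_b$ before $T_\uparrow$. In the network and the one-sided model, $\varepsilon\le z\le1$ at all times.

**(P2)** Let $x_c=(\varepsilon-\theta)/4$ and $\sigma_c=\inf\{t:|x|\ge x_c\}$. From an Up state, before $\sigma_c$, we have $z\ge\varepsilon-x_c$ and hence $(\varepsilon+\theta)/2\le y\le2$. Thus $cJ\le f\le CJ$ before $\sigma_c$, and $\sigma_c\le T_\uparrow$.

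We write $\mathcal LF$ for the drift of a function $F$ of the state, and $F_0$ for its initial value. We use three standard criteria for a stopping time $\sigma$. The first two follow from Dynkin's formula by localization, and the third from the Markov property.

**(D1)** Suppose $F\ge0$, $\mathcal LF\le K$ before $\sigma$, and $F\ge F_*$ at $\sigma$. Then $\mathbb P(\sigma\le t)\le(F_0+Kt)/F_*$ and $\mathbb E\sigma\ge(F_*-F_0)/K$.

**(D2)** Suppose $G_0\ge0$, $G\le G_*$ up to and including $\sigma$, and $\mathcal LG\ge k>0$ before $\sigma$. Then $\mathbb E\sigma\le G_*/k$.

**(D3)** Suppose that from every state reachable before the hitting time $\sigma$, it occurs within time $t_1$ with probability at least $p$. Then $\mathbb E\sigma\le t_1/p$.

Below, $\eta>0$ is a small constant that is sent to zero after $J\to\infty$.

### Up states with spike-driven noise (Theorems 1 and 4)

#### Upper bound

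The argument is the same for both models. Since $x\ge0$, Eq. (11) gives $\tau\dot z\le-\eta$ while $y\ge\varepsilon+\eta$. From any state, therefore, $y\le\varepsilon+\eta$ occurs within time $\tau/\eta$.

If no spike follows, then $\dot y=-y/\tau$, and $y$ reaches $y_b$ within time $C\ln J$. By (9), this silence has probability at least

$$
\exp\Big(-N\tau\int_{y_b}^{\varepsilon+\eta}\frac{rJ(y-\theta_J)_++ra}{y}\,dy\Big)\ge e^{-NJ(S_\uparrow+r\tau\eta+o(1))}.
$$

Criterion (D3) gives the upper bound in expectation, and Markov's inequality gives it in probability.

#### Lower bound for the network

We count small amounts of resource as if they had already been released. Set

$$
\delta=J^{-1/2},\qquad q(u)=1-e^{-u/\delta},\qquad q_i=q(x_i),\qquad Y=y+\frac\delta N\sum_iq_i,
$$

so that $y\le Y\le y+\delta$. Between spikes,

$$\tau\dot Y=-y+\frac{\varepsilon}{N}\sum_i(1-q_i)(1-x_i).$$

Since $x_i(1-q_i)\le\delta$, this gives

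$$
-\tau\dot Y\le\frac1N\sum_i(Y-\varepsilon+\varepsilon q_i+\delta). \tag{12}
$$

A spike of neuron $i$ increases $Y$ by

$$
\frac1N\int_{(1-U)x_i}^{x_i}q(u)\,du\ \ge\ \frac UN\int_0^{x_i}q(u)\,du=\frac UN(x_i-\delta q_i)\ \ge\ \frac{U\delta q_i^2}{2N}. \tag{13}
$$

Here we used that $q$ is increasing and that $x_i/\delta=-\ln(1-q_i)\ge q_i+q_i^2/2$.

For $Y\ge\theta+\eta$, let $F=e^{-NJ\Phi(Y)}$, where

$$\Phi'(Y)=p(Y)=(1-\eta)\,r\tau\,(1-\theta/Y).$$

The slope $p$ is nondecreasing and lies between $(1-\eta)r\tau\eta$ and $r\tau$. Equations (12) and (13) give

$$
\frac{\mathcal LF}{F}\le\sum_i\Big\{\frac{Jp}{\tau}(Y-\varepsilon+\varepsilon q_i+\delta)-f\Big(1-e^{-JpU\delta q_i^2/2}\Big)\Big\}.
$$

For $\theta+\eta\le Y\le\varepsilon-\eta$, every summand is negative:

- If $q_i\le\eta/2$, then $Y-\varepsilon+\varepsilon q_i+\delta\le-\eta/2+\delta<0$.
- If $q_i>\eta/2$, the first term is at most $Jp(Y+\delta)/\tau=(1-\eta+o(1))\,rJ(Y-\theta)$. By (9) and $J\delta\to\infty$, the subtracted term is at least $(1-o(1))\,rJ(Y-\theta)$.

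For $Y>\varepsilon-\eta$, spikes decrease $F$ and $-\tau\dot Y\le y\le1$. Hence, throughout $Y\ge\theta+\eta$,

$$\mathcal LF\le rNJ\,e^{-NJ\Phi(\varepsilon-\eta)}.$$

Let $\sigma$ be the first time that $Y\le\theta+\eta$. Since $Y$ has no downward jumps, $Y(\sigma)=\theta+\eta$. Also $\sigma\le T_\uparrow$, because $y_b+\delta<\theta+\eta$. Initially $Y>\varepsilon-\eta$, so (D1) yields

$$
\mathbb P(T_\uparrow\le t)\le(1+rNJt)\exp\Big(-NJ\int_{\theta+\eta}^{\varepsilon-\eta}p(Y)\,dY\Big). \tag{14}
$$

The integral tends to $S_\uparrow$ as $\eta\to0$. This proves the lower bound in probability, and therefore in expectation. ∎

#### Lower bound for the one-sided model

Take $F=e^{-NJ\Phi(y)}$. If $\theta+\eta\le y\le\varepsilon-\eta$, then (P1) gives $x\ge\eta$, so every mark is at least $\eta/2$. By (9),

$$
\frac{\mathcal LF}{F}\le\frac{NJpy}{\tau}-Nf\big(1-e^{-JpU\eta/2}\big)\le0.
$$

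The rest of the derivation of (14) applies with $y$ in place of $Y$. ∎

### General Gaussian noise (Theorem 2)

Put $\beta=2N/(\kappa U)$ and $\delta=1/(2+4\tau_D\bar f)$. Define $G$ on $x<1$ by

$$
G(0)=0,\qquad G'(x)=\frac{\max\{1,(x_+/\delta)^\beta\}}{1-x}.
$$

The function $G$ is convex, and $G'$ is locally Lipschitz. By convexity, the jumps of $M$ add only a nondecreasing term in Itô's formula, which can be dropped when applying (D2). The remaining drift is at least

$$
\frac{(1-x)G'}{\tau_D}-UxfG'+\frac{\kappa U^2x^2f}{2N}G''.
$$

The first term is at least $1/\tau_D$. For the other two there are three cases.

- For $x\le0$, both are nonnegative.
- For $0<x\le\delta$, (P1) gives $f\le\bar f$, and their sum is at least $-2\delta\bar f\ge-1/(2\tau_D)$.
- For $x>\delta$, their sum is nonnegative because $G''\ge\beta G'/x$.

Thus the drift is at least $1/(2\tau_D)$. Since $x$ has no upward jumps, $x\le1-y_b$ up to and including $T_\uparrow$. There, $G\le\delta^{-\beta}\ln(1/y_b)$. Criterion (D2) gives (7), and the asymptotic bound follows from $\bar f\le CJ$.

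For equality, let $V=\kappa x^2$ and $M=0$. The equation for $x$ is then linear with a positive source, so $x$ stays positive. Set $\gamma=(1-\eta)\beta$. Before $\sigma_c$,

$$
\mathcal Lx^{1+\gamma}=(1+\gamma)x^\gamma\Big[\frac{1-x}{\tau_D}-\eta Uxf\Big]\le\frac{1+\gamma}{\tau_D}\Big(\frac{C}{\eta J}\Big)^{\gamma},
$$

because by (P2) the bracket is negative for $x>C/(\eta J)$. Criterion (D1) with $F_*=x_c^{1+\gamma}$ gives

$$\ln\mathbb ET_\uparrow\ge\ln\mathbb E\sigma_c\ge(1-o(1))\,\gamma\ln J.$$

Letting $\eta\to0$ completes the proof. ∎

### Jump-diffusion model (Theorem 3a)

From (4), $\tilde Q$ stays positive and $\mathcal L(x^2+\tilde Q)\le2x(1-x)/\tau_D\le1/(2\tau_D)$. Together with (11), this excludes explosion. A spike multiplies $x$ by $1-U/N$, so $x\le1-y_b$ holds up to and including $T_\uparrow$.

Set

$$
\alpha=1+\frac{3N}{U^2},\qquad\psi(x)=\frac{x_+}{1-x},\qquad H=\psi(x)^\alpha\min\{\tilde Q,1\}^N.
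$$

Since $\tilde Q$ is absolutely continuous in time, the chain rule applies to truncations of it. We first show that

$$\mathcal LH\ge fH. \tag{15}$$

Both sides vanish for $x\le0$. For $x>0$, put $\rho=\tilde Q/x^2$. We use that $\psi$ is convex and that $\psi'/\psi=1/(x(1-x))$. The contributions to $\mathcal LH/H$ are as follows.

- Recovery of $x$ contributes $\alpha/(x\tau_D)\ge2N/\tau_D$.
- Spikes contribute at least $-Nf$.
- Gaussian noise contributes at least $\alpha(\alpha-1)U^2\rho f/(2N)\ge9N\rho f/(2U^2)$.
- The motion of $\tilde Q$ contributes at least $N(U^2f/\rho-f-2/\tau_D)$ if $\tilde Q<1$, and nothing otherwise.

For $\tilde Q<1$, the sum is at least

$$Nf\Big(\frac{9\rho}{2U^2}+\frac{U^2}{\rho}-2\Big)\ge(3\sqrt2-2)Nf.$$

For $\tilde Q\ge1$ we have $\rho\ge1$, and the sum is at least $7Nf/2$. This proves (15).

Now define

$$
\delta=\frac{y_b}{12\tau_D\bar f+8/U},\qquad G=x+\frac{\min\{\tilde Q,\delta^2\}}{U\delta}+\delta^{1-\alpha-2N}H.
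$$

By (4) and (15),

$$
\mathcal LG\ge\frac{1-x}{\tau_D}-Uxf+\mathbf 1_{\{\tilde Q<\delta^2\}}\Big[\frac{Ux^2f}{\delta}-2\delta f-\frac{2\delta}{U\tau_D}\Big]+\delta^{1-\alpha-2N}fH.
$$

If $x<-1$, then $-Uxf\ge2\delta f$. If $x\ge-1$, then $y\le2$ and $f\le\bar f$, and the term $-Uxf$ is handled as follows.

- For $x\le\delta$, it is at least $-\delta\bar f$.
- For $x>\delta$ and $\tilde Q<\delta^2$, it is compensated by $Ux^2f/\delta$.
- For $x>\delta$ and $\tilde Q\ge\delta^2$, it is compensated by the last term, since $\delta^{1-\alpha-2N}H\ge\delta(x/\delta)^\alpha\ge x$.

In all cases,

$$
\mathcal LG\ge\frac{y_b}{\tau_D}-3\delta\bar f-\frac{2\delta}{U\tau_D}=\frac{3y_b}{4\tau_D}.
$$

Finally, $H\le y_b^{-\alpha}$, $y_b\ge b_0/J$ and $\delta\ge c/J^2$, so $G\le J^{CN}$. Criterion (D2) proves the claim. ∎

### Diffusion model (Theorem 3b)

Let $\zeta$ be the first time that $Q=0$. We show that $\sigma_c$ is unlikely to occur early, and then that $\sigma_c\wedge\zeta$ does occur early.

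#### The resources stay small

Let $k=c_1J$, with the constant $c_1$ so small that $2k/\tau_D\le Uf/2$ before $\sigma_c$. Put $\lambda=Nk$ and $F=\cosh(\lambda x)\,e^{\lambda kQ}$. Then

$$
\frac{\mathcal LF}{\lambda F}=\tanh(\lambda x)\Big[\frac{1-x}{\tau_D}-Uxf\Big]+\frac{kU^2Qf}{2}+k\Big[2\frac{x-Q}{\tau_D}-U(2-U)Qf\Big].
$$

Since $x\tanh(\lambda x)\ge|x|-1/\lambda$, the right-hand side is at most $C-Uf(|x|+kQ)/2$ before $\sigma_c\wedge\zeta$. It can be positive only if $|x|+kQ\le C/J$, and there $F\le e^{CN}$.

Hence $\mathcal LF\le CNJe^{CN}$. Also $F_0\le e^{CN}$, while $F\ge e^{\lambda x_c}/2$ at $\sigma_c$. Applying (D1) to the process stopped at $\zeta$ gives

$$
\mathbb P(\sigma_c\le t\wedge\zeta)\le(1+t)\,e^{-cNJ}. \tag{16}
$$

#### A route to $Q=0$

Start from any state reached before $\sigma_c\wedge\zeta$, and use the clock $s=\int f\,dt$. By (P2), $\omega=1/(f\tau_D)$ lies in an interval $[\omega_-,\Lambda\omega_-]$, where $\omega_-=c/J$ and $\Lambda\ge1$ is constant. Put $u=\sqrt Q\le1$ and $v=x/u$. Itô's formula gives

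$$
\frac{du}{ds}=\omega v-\Big[\omega+\frac{U(2-U)}2\Big]u,\qquad
dv=\Big[\frac{\omega(1-v^2)}u-\frac{U^2v}2\Big]ds+dB. \tag{17}
$$

Here $B$ is a Brownian motion of variance $U^2/N$ per unit of $s$, extended independently after $\sigma_c\wedge\zeta$. The coefficient of $-u$ lies in $[U/2,1]$.

Let $S=(2/U^2)\ln(5/\omega_-)=O(\ln J)$. If $v\le-1/2$, then $du/ds\le-(U/2)(u+\omega_-/U)$. Consequently:

**(∗)** Before $\sigma_c\wedge\zeta$, the inequality $v\le-1/2$ cannot hold on a whole clock interval of length $S$.

Choose the constants $s_0=1/(48\Lambda)$ and $K=8\Lambda+2+11/(U^2s_0)$. Let $\varphi(0)=0$, and let $\varphi$ have slope $3$ on $[0,2S+2]$ and slope $-K$ on $[2S+2,3S+3]$. By the Cameron–Martin formula, symmetry and Jensen's inequality,

$$
\mathbb P\Big(\sup_{s\le3S+3}|B-\varphi|\le\tfrac18\Big)\ge e^{-\frac{N}{2U^2}\int\varphi'^2}\;\mathbb P\Big(\sup_{s\le3S+3}|B|\le\tfrac18\Big)\ge J^{-CN}. \tag{18}
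$$

The last step uses that a standard Brownian motion stays in $[-1/8,1/8]$ for a time $L\ge1$ with probability at least $e^{-CL}$.

We claim that on the event in (18), $\sigma_c\wedge\zeta$ occurs by clock time $3S+3$. Suppose it does not. The function $\tilde v=v-(B-\varphi)$ satisfies $|\tilde v-v|\le1/8$ and

$$\tilde v'=\frac{\omega(1-v^2)}u-\frac{U^2v}{2}+\varphi'.$$

*First phase.* By (∗), $\tilde v>-5/8$ at some time in $[0,S]$. When $|\tilde v|\le3/4$, we have $\tilde v'\ge2$. Hence $\tilde v\ge3/4$, and so $v\ge1/2$, on $[S+1,2S+2]$.

On that interval $u'\ge\omega_-/2-u$, which gives $u\ge\omega_-/4$ on $[S+2,2S+2]$. In particular, $\tilde v(S+2)\le5/\omega_-$. When $\tilde v\ge2$, we have $\tilde v'\le4-U^2\tilde v/2$. By the choice of $S$, it follows that $\tilde v(2S+2)\le9/U^2$.

*Second phase.* During the next $s_0$ units, as long as $\tilde v\ge-2$, we have $u'\ge-3\Lambda\omega_--u$ and hence $u\ge\omega_-/8$. Therefore

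$$\tilde v'\le8\Lambda+2-K=-\frac{11}{U^2s_0},$$

and $\tilde v$ reaches $-2$ within $s_0$. At $\tilde v=-2$ we have $1-v^2<0$ and $\tilde v'\le2-K<0$. Thus $\tilde v\le-2$ for the rest of the phase, which lasts longer than $S$. This contradicts (∗) and proves the claim.

A clock interval of length $3S+3$ takes real time $O(\ln J/J)$. By (18) and (D3), $\mathbb E[\sigma_c\wedge\zeta]\le J^{CN}$. Markov's inequality and (16), both with $t=J^{CN+1}$, show that $\zeta\le t$ and $\zeta<\sigma_c$ with probability $1-o(1)$. By (P2), the Up state has not ended by then. ∎

### Down states (Theorem 5)

Throughout this section $J=wN$, so $\ln N=o(J)$.

#### Lower bound for the network

Let $F=e^{NJ\Psi(y)}$, where $\Psi(0)=0$ and $\Psi'(y)=(\theta-\eta-y)_+/(aU)$. A spike raises $y$ by at most $U/N$, and $\Psi$ is concave. For $0\le y\le\theta-2\eta$, Eq. (10) gives

$$
\frac{\mathcal LF}{F}\le-\frac{NJy\Psi'(y)}\tau+Nra\,e^{J(\theta-\theta_J-\eta)/a}.
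$$

The last term tends to zero, so the right-hand side is negative on $[\eta,\theta-2\eta]$. Thus $\mathcal LF\le e^{NJ\Psi(\eta)}$ until $y$ reaches $\theta-2\eta$. Criterion (D1) gives

$$\ln\mathbb ET_\downarrow\ge NJ\,[\Psi(\theta-2\eta)-\Psi(\eta)]-O(1).$$

The bracket tends to $S_\downarrow$ as $\eta\to0$.

#### Upper bound for the network

From an arbitrary reachable state, we construct a route of bounded duration to $y_u$.

*Reaching $\theta-\eta$.* While $y<\theta-\eta$, the total spike rate is $o(1)$. With probability $1-o(1)$ there is no spike for a time $\tau_D\ln(1/\eta)$, after which all $x_i\ge1-\eta$.

Divide the next interval of length $\eta\tau$ into $N$ equal slots. Require that slot $j$ contain exactly one spike, emitted by neuron $j$, and drop all requirements as soon as $y\ge\theta-\eta$. Throughout the interval, each of these spikes contributes at least $\Delta=U(1-\eta)e^{-\eta}/N$ to $y$. Since $\theta<U$, we have $N\Delta>\theta$ for small $\eta$, so $N$ slots suffice.

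Slot $j$ is needed only if $(j-1)\Delta<\theta-\eta$. By (10), it then succeeds with conditional probability at least

$$\frac{c\eta}{N}\,e^{-J(\theta_J-(j-1)\Delta)/a}.$$

The product of these bounds is at least

$$
\exp\Big(-\frac{J\theta_J^2}{2a\Delta}-O(N\ln N)\Big)=e^{-NJ(S_\downarrow+O(\eta)+o(1))}.
$$

*Reaching $y_u$.* Fix an integer $k$, independent of $\eta$, with $(1-U)^k<(\varepsilon-y_u)/2$. Once $y\ge\theta-\eta$, we have $y\ge\theta-2\eta$ for a further time $\eta\tau$. During this time the spike trains dominate independent Poisson processes of rate $e^{-3\eta J/a}$. Every neuron therefore fires at least $k$ times with probability at least $e^{-NJ(3k\eta/a+o(1))}$.

On this event, $x\le(1-U)^k+\eta$ at the end of the interval. For small $\eta$, (P1) gives $y\ge\varepsilon-x\ge y_u$. Criterion (D3) and $\eta\to0$ complete the proof of (a).

#### Mesoscopic models

Let $\sigma\le T_\downarrow$ be the first time that $|y|\ge\theta/2$. Before $\sigma$, Eq. (11) gives $|z-1|\le(1-\varepsilon)\theta/(2\varepsilon)$, and hence $|x-1|\le\theta/(2\varepsilon)<1/2$. By (10), $f\le\nu:=e^{-\theta J/(3a)}$. Thus $Q$ stays positive, and $Q$, $\tilde Q$ and $V$ are bounded.

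Take $F=\cosh(\lambda y)$. In $\mathcal LF/F$, the leak contributes at most $(1-\lambda|y|)/\tau$ and the Gaussian noise at most $C\lambda^2\nu$. The remaining term depends on the model.

- In the jump-diffusion model, spikes contribute at most $N\nu e^{2\lambda/N}$. We choose $\lambda=\theta NJ/(8a)$.
- In the models of part (c), the release drift contributes at most $2\lambda\nu$. We choose $\lambda=\nu^{-1/3}$.

In both cases all contributions other than the leak are $o(1)$. Hence $\mathcal LF\le F\,(2-\lambda|y|)/\tau\le C$. Criterion (D1) gives $\mathbb ET_\downarrow\ge c\,(\cosh(\lambda\theta/2)-1)$, which proves (b) and (c). ∎

The Corollary follows by combining Theorem 5 with Theorems 1, 2 and 3(a).

## References

1. Holcman D, Tsodyks M. The emergence of Up and Down states in cortical networks. PLoS Comput Biol. 2006;2:e23.
2. Mejias JF, Kappen HJ, Torres JJ. Irregular dynamics in up and down cortical states. PLoS ONE. 2010;5:e13651.
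3. Pietras B, Schmutz V, Schwalger T. Mesoscopic description of hippocampal replay and metastability in spiking neural networks with short-term plasticity. arXiv:2204.01675; 2022.
4. Schmutz V, Gerstner W, Schwalger T. Mesoscopic population equations for spiking neural networks with synaptic short-term plasticity. J Math Neurosci. 2020;10:5.
5. Gillespie DT. The chemical Langevin equation. J Chem Phys. 2000;113:297.
6. Hänggi P, Grabert H, Talkner P, Thomas H. Bistable systems: master equation versus Fokker-Planck modeling. Phys Rev A. 1984;29:371.
7. Doering CR, Sargsyan KV, Sander LM. Extinction times for birth-death processes: exact results, continuum asymptotics, and the failure of the Fokker-Planck approximation. Multiscale Model Simul. 2005;3:283.
8. Vellela M, Qian H. Stochastic dynamics and non-equilibrium thermodynamics of a bistable chemical system: the Schlögl model revisited. J R Soc Interface. 2009;6:925.
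9. Bressloff PC, Newby JM. Metastability in a stochastic neural network modeled as a velocity jump Markov process. arXiv:1304.6960; 2013.
10. Löcherbach E, Monmarché P. Metastability for systems of interacting neurons. arXiv:2004.13353; 2020.
11. Pouzat C, André M. A quasi-stationary approach to metastability in a system of spiking neurons with synaptic plasticity. arXiv:2403.09678; 2024.
12. Cormier Q, Löcherbach E, Schmutz V. On large networks of integrate-and-fire neurons with short-term synaptic plasticity. arXiv:2607.16017; 2026.
13. Abbott LF, Varela JA, Sen K, Nelson SB. Synaptic depression and cortical gain control. Science. 1997;275:220.
14. Kesten H. Random difference equations and renewal theory for products of random matrices. Acta Math. 1973;131:207.
15. Schnoerr D, Sanguinetti G, Grima R. The complex chemical Langevin equation. J Chem Phys. 2014;141:024103.
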